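# One Round of Pricing Is Optimal among Deterministic Obviously Strategyproof Auctions for Monotone Submodular Procurement with a Slack Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study procurement auctions that maximize social welfare, the buyer's monotone submodular value $f(S)$ minus the winners' private costs $c(S)$. We ask how much is lost by making each seller only one price offer.

When the budget is slack, one offer per seller is known to guarantee welfare $\frac{\beta}{1+\beta}f(S^*)-\beta c(S^*)$ for any chosen $\beta>0$, where $S^*$ is an optimal set. We prove that, for every $\beta$, no deterministic, individually rational, obviously strategyproof auction that pays only its winners has a better coefficient on $f(S^*)$. The bound holds for coverage valuations, any number of rounds and unlimited computation. In particular, the optimal approximation ratio of deterministic clock auctions with a slack budget is exactly 2. This settles the deterministic case of a question left open by Deng et al. (ICML 2025).

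For arbitrary budgets, we determine the optimal ratio of deterministic one-round auctions in large markets, where a loss proportional to the value of one seller is allowed. It is the root $\mu^*\approx3.146$ of $\mu-\ln\mu=2$.

## 1 Introduction

In a procurement auction, a buyer acquires services from sellers whose costs are private. Singer [16] introduced the version in which the total payment may not exceed a budget. Recent work [6, 7, 17] evaluates such auctions by their social welfare. An auction has approximation ratio $\mu$ if its welfare is always at least $f(S^*)/\mu-c(S^*)$.

Many of the proposed mechanisms are clock auctions, which lower prices until enough sellers have left. They are obviously strategyproof (OSP) [11, 14], but they may require a long interaction. Zhang et al. [17] showed that a constant ratio needs very little interaction. Their deterministic auction makes at most one offer to each seller and has ratio 8.52 for monotone submodular valuations. They left open whether their guarantees are tight, and asked for lower bounds.

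Their result raises a basic question: can additional rounds improve the guarantee at all? The question is open even when the budget plays no role. In that case the sealed-bid VCG mechanism is optimal, and a polynomial-time sealed-bid mechanism has ratio $e/(e-1)$ [7]. For descending auctions, Deng et al. [7] obtain ratio 2, which they also obtain with one offer per seller. They leave open whether a descending auction can do better.

A negative answer must handle a powerful auctioneer. She knows the entire valuation, chooses whom to approach, and can lower prices in arbitrarily small steps. She can also keep any number of sellers waiting while she tests the others.

Table 1: Ratios of deterministic auctions for monotone submodular welfare. Lower bounds allow unlimited computation.

| Budget | Auction class | Previous upper bound | This work |
|---|---|---|---|
| Slack | OSP, any number of rounds, only winners paid | 2 [7] | **Exactly 2** |
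| Arbitrary | One offer per seller | 8.52 in all markets [17] | **Exactly $\mu^*\approx3.146$ in large markets** |

### 1.1 Our Contributions

All results concern deterministic auctions and monotone submodular valuations.

- **With a slack budget, extra rounds do not improve the guarantee** (Theorems 5.1 and 5.2). Fix $\beta>0$. An individually rational OSP auction that pays only its winners can guarantee $\alpha f(S^*)-\beta c(S^*)$ if and only if $\alpha\le\beta/(1+\beta)$. Thus an auction with one offer and one value query per seller, in arbitrary order, is optimal in this whole class. Polynomial-time sealed-bid mechanisms are strictly better than every member of the class. The lower bound is our main result.
- **With an arbitrary budget, the optimal one-round ratio in large markets is $\mu^*$** (Theorems 4.2 and 6.1). The upper bound loses an additive term of twice the largest value of a single seller. The lower bound holds for identical items, an adaptive order, and any constant multiple of that additive term.

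### 1.2 Technical Overview and Novelty

We start from the layered coverage instance of Feldman et al. [10] for one-way communication. Sets arrive in batches. The right sets of a batch cover a new layer of the universe, while the wrong sets are scattered over the part not covered by earlier right sets. Later batches avoid the right sets, so only in hindsight can one tell which sets were right.

That instance relies on the adversary's control of the order. An auctioneer who knows the valuation could examine the later batches first. We therefore build a single public valuation on which *the auction's own questions determine the batches*. The construction has three ingredients.

1. Each seller owns $k$ random sets of rapidly decreasing sizes. The adversary works in $k$ phases. At the prices of phase $j$, the sets after the $j$th are too small to matter.
2. The first sellers whom the auction gives up in a phase are declared to own the right sets. There are enough sellers for any such choice to be continued. Within a phase, however, there are so few that every subfamily of the relevant size behaves like independent random sets.
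3. The universe is divided into many blocks. The next phase uses only sellers whose current sets lie in one block that the auction has barely explored. Their large early sets are then almost worthless.

The upper bounds are short. They use known pricing rules, with a sharper analysis in the budgeted case.

## 2 Related Work

Cui et al. [6] and Zhang et al. [17] gave the first budget-feasible auctions for submodular welfare. Han and Lu [12] use logarithmic prices to obtain ratio 3.796 for maximizing the buyer's value. Our budgeted pricing rule and its suffix selection are variants of those in [12, 17]. The rule for slack budgets is the cost-scaled greedy algorithm of Nikolakaki et al. [15]. Deng et al. [7, Section 4.1] implement it with posted prices and discuss its known parameterized versions.

For the value objective, Chen et al. [5] prove lower bounds of $1+\sqrt2$ and 2 for deterministic and randomized mechanisms. Anari et al. [2] prove a bound of $e/(e-1)$ in large markets. Eden et al. [9] transfer lower bounds from value to welfare. Such bounds need a binding budget, since VCG is otherwise optimal. Deng et al. [7] show that one particular descending auction, driven by an exact demand oracle and an adversarial schedule, can perform badly.

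Balkanski et al. [3] developed deterministic budget-feasible clock auctions. Lower bounds for clock auctions with additive objectives under feasibility constraints appear in [1, 8], and [1] extends its bound to OSP mechanisms. Our Lemma 5.3 is in the spirit of Li's characterization of OSP mechanisms [11]. The constant $\mu^*$ has appeared in online submodular maximization with free disposal [4].

## 3 Preliminaries

A buyer with budget $B>0$ faces a set $N$ of $n$ sellers with private costs $c(v)\ge0$. Her valuation $f$ is public, monotone and submodular, with $f(\emptyset)=0$. We write $f(v\mid A)=f(A\cup\{v\})-f(A)$ and $\Delta=\max_v f(\{v\})$. Costs and payments $p$ extend additively to sets. In a *coverage* valuation, each seller owns a subset of a finite universe, and $f(S)$ is proportional to the size of the union of the subsets owned by $S$.

Let $S^*$ maximize $f(T)-c(T)$ subject to $c(T)\le B$. Our results hold for every choice of maximizer. An auction has an *$(\alpha,\beta)$-guarantee* if its winner set $S$ always satisfies

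$$f(S)-c(S)\ge\alpha f(S^*)-\beta c(S^*).\tag{1}$$

*Ratio $\mu$* means a $(1/\mu,1)$-guarantee. A guarantee holds *in large markets* if (1) holds after subtracting $C\Delta$ from its right side, for some constant $C$ independent of the instance. The budget is *slack* if $B\ge f(N)$. An auction is *budget-feasible* if $p(S)\le B$, and it has *non-negative auctioneer surplus* (NAS) if $p(S)\le f(S)$.

For given $N$, $f$ and $B$, a *deterministic auction* is a rooted tree. Each internal node belongs to a seller and specifies the child that this seller chooses for each cost in $[0,\infty)$. Every cost profile reaches a leaf in finitely many steps, and the leaf specifies winners and payments. Throughout, **losers are paid nothing**, and truthful winners are paid at least their costs (individual rationality).

Let $u_v(x;c)$ be the utility of seller $v$, with true cost $x$, at the leaf reached by profile $c$. It is $p(v)-x$ if $v$ wins there, and 0 otherwise. The auction is *OSP* if

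$$u_v(c(v);c)\ge u_v(c(v);c')\quad\text{whenever the paths of }c\text{ and }c'\text{ part at a node of }v.\tag{2}$$

This is the definition of [11] in its standard perfect-information form [13].

A *clock auction* offers each seller non-increasing prices. A seller leaves on receiving a price below its cost, and winners are paid their last prices. Every clock auction is OSP. A *one-round* auction is a clock auction that makes at most one offer to each seller. Its offers and their order may depend on earlier answers, and it selects the winners at the end.

We write $[k]=\{1,\dots,k\}$, and let $\mu^*$ be the root greater than 1 of $\mu-\ln\mu=2$.

## 4 A One-Round Clock Auction and Its Guarantees

One auction gives both upper bounds. Its parameter $\kappa$ controls how quickly prices fall as value accumulates.

**Algorithm 1: One-round pricing with parameters $\lambda>1$ and $\kappa\ge0$**

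1. Set $A\leftarrow\emptyset$.
2. For each seller $v$, in any fixed order, offer
$$p(v)=\int_{f(A)}^{f(A\cup\{v\})}\frac{dx}{\lambda+\kappa x/B},$$
and append $v$ to $A$ if it accepts.
3. Return the longest suffix $S$ of $A$ with $p(S)\le B$.

Below, $A$ denotes the final list. Proofs omitted from the main text are in Appendix B.

**Lemma 4.1.** *Algorithm 1 is a budget-feasible one-round auction with NAS, and it makes $n$ value queries. Moreover, $p(A)\le f(A)/\lambda$ and*

$$f(S^*)\le(1+\kappa)f(A)+\lambda c(S^*)+\kappa\Delta.\tag{3}$$

We first recall the known guarantee for slack budgets.

**Theorem 4.1** (see [7, 15])**.** *If the budget is slack, Algorithm 1 with $\lambda=1+\beta$ and $\kappa=0$ has a $(\frac{\beta}{1+\beta},\beta)$-guarantee.*

*Proof.* Since $p(A)\le f(A)\le B$, we have $S=A$. The welfare is at least $f(A)-p(A)\ge\frac{\beta}{1+\beta}f(A)$. Now apply (3). □

**Theorem 4.2.** *For every budget, Algorithm 1 with $\lambda=\mu^*$ and $\kappa=\ln\mu^*$ satisfies*

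$$f(S)-c(S)\ge f(S)-p(S)\ge f(S^*)/\mu^*-c(S^*)-2\Delta.$$

## 5 The Lower Bound for Obviously Strategyproof Auctions

We construct the valuation in Section 5.1 and establish its properties in Section 5.2. Section 5.3 describes the adversary, and Section 5.4 derives the tight guarantee.

### 5.1 The Hard Valuation

Fix $\beta>0$ and an integer $k\ge2$. In this section, $o(1)$ denotes a quantity that depends only on $k$ and $\beta$ and tends to 0 as $k\to\infty$. Put

$$Z=k^2,\qquad\delta=k^{-3},\qquad w=\frac1{k+1},\qquad r_j=1-(j-1)w\quad(j\in[k+1]).$$

The universe will have $Z$ blocks, and $r_j$ will be the fraction of a block still in play in phase $j$. For $j\in[k]$ define

$$h_j=\ln\frac{r_j}{r_{j+1}},\qquad\rho_j=\frac{w}{r_j}\sum_{i=j}^k r_i^\beta.$$

Both numbers lie in $(0,1)$. The number $\rho_j$ will be the cost per point in phase $j$. Let $\sigma=\delta^2\min_j\rho_j/(2Z)$.

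Next we choose set sizes $d_j$ and population factors $K_j$, working backwards from $K_k=3$. For $j=k,\dots,1$, take an integer $d_j$ so large that

$$\rho_jd_j\ge Z\Big(1+\sum_{i>j}d_i\Big)\qquad\text{and}\qquad\frac{Z}{\rho_jd_j}\ln\frac{eK_j\rho_jd_j}{Z}\le\frac{\sigma}{4kZ},\tag{4}$$

and then set $K_{j-1}=\lceil2ZK_jr_j^{-d_j}\rceil$. Define the cost thresholds

$$\tau_0=\sum_{i=1}^kd_i,\qquad\tau_j=\rho_jd_j+\sum_{i>j}d_i\quad(j\in[k]).$$

They satisfy $\tau_0>\tau_1>\dots>\tau_k\ge Z$.

Finally, let $M$ be a sufficiently large multiple of $k+1$, chosen after all the other parameters. Put

$$s_j=\lfloor h_jr_jM/d_j\rfloor,\qquad t_j=ZM/(\rho_jd_j).$$

Then $1\le s_j\le t_j\le M$ and $\sum_js_j\le kM/Z\le M/2$.

The universe consists of disjoint blocks $\Omega_1,\dots,\Omega_Z$ of $M$ points each. There are $n=K_0M$ sellers, listed in a fixed order. Independently for every seller $v$ and level $j\in[k]$, choose a uniformly random block and then $d_j$ independent uniform points in that block. Let $C_j(v)$ be the set of these points, and let $C_j(T)=\bigcup_{v\in T}C_j(v)$. The valuation is

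$$f(T)=\Big|\bigcup_{j=1}^kC_j(T)\Big|.$$

### 5.2 General Properties of the Valuation

A scenario lists the choices that can affect the analysis. We describe these choices by positions rather than by sellers, so that the set of scenarios does not depend on the random points.

Formally, a *scenario* specifies for every $j\in[k]$:

- a block index $z_j\in[Z]$;
- for every $b\in[Z]$, two disjoint sets of positions in $[K_jM]$, the first of size $s_j$ and the second of size at most $t_j$.

A scenario unfolds as follows. Start with $H_1=N$ and $Q_{1,b}=Y_{1,b}=\Omega_b$. For $j=1,\dots,k$, perform these steps in every block $b$.

1. The *pool* $P_{j,b}$ consists of the first $K_jM$ sellers $v\in H_j$ with $C_j(v)\subseteq Q_{j,b}$.
2. Let $X_{j,b}$ and $W_{j,b}$ be the sellers at the two specified sets of positions in this pool.
3. Obtain $Q_{j+1,b}\subseteq Q_{j,b}$, of size exactly $r_{j+1}M$, from $Q_{j,b}\setminus C_j(X_{j,b})$ by adding or deleting as few points as possible, according to a fixed rule.
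4. Put $Y'_{j,b}=Y_{j,b}\setminus C_j(W_{j,b})$ and $Y_{j+1,b}=Y'_{j,b}\cap Q_{j+1,b}$.

Then set $H_{j+1}=P_{j,z_j}$.

The sellers in the sets $X_{j,b}$ will form a good solution, and those in the sets $W_{j,b}$ will be winners. The sets $Y$ track points that the winners miss.

Write $P_j=\bigcup_bP_{j,b}$, with $P_0=N$ and $P_{k+1}=\emptyset$. The pools of one level are disjoint, and $P_j\subseteq P_{i,z_i}$ for $1\le i<j$. The pools of level $j$ depend only on the choices of $z_i$ and $X_{i,b}$ with $i<j$. In particular, they do not depend on the sets $W$.

Let $a_{j,b}=d_j|W_{j,b}|/(r_jM)$. A scenario is *regular* if Step 1 always finds enough sellers and, for all $j$ and $b$,

$$\big|\,|Q_{j,b}\setminus C_j(X_{j,b})|-r_{j+1}M\,\big|\le\delta M,\tag{5}$$

$$|Y'_{j,b}|\ge e^{-a_{j,b}}|Y_{j,b}|-\delta M,\tag{6}$$

$$\Big|\,|Y'_{j,b}\setminus C_j(X_{j,b})|-\frac{r_{j+1}}{r_j}|Y'_{j,b}|\,\Big|\le\delta M.\tag{7}$$

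A fixed scenario fails to be regular with exponentially small probability. The second condition in (4) makes the number of scenarios small enough for a union bound.

**Lemma 5.1.** *For every sufficiently large $M$, some outcome of the random choices makes every scenario regular.*

Fix such an outcome from now on. It does not depend on the auction. The next lemma compares the sellers $X$ with the sellers $W$.

**Lemma 5.2.** *In every scenario and every block $b$,*

$$\Big|\bigcup_jC_j(X_{j,b})\Big|\ge(1-o(1))M,\qquad\sum_js_j(\tau_j+1)\le\Big(\frac1{(1+\beta)^2}+o(1)\Big)M,\tag{8}$$

$$\Big|\bigcup_jC_j(W_{j,b})\Big|-\sum_j\rho_jd_j|W_{j,b}|\le\Big(\frac{\beta^2}{(1+\beta)^2}+o(1)\Big)M.\tag{9}$$

### 5.3 The Adversary

Obvious strategyproofness is used only in the following lemma. To distinguish among a seller's low costs, the auction must either risk losing that seller or commit to hiring it.

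**Lemma 5.3.** *Consider a node of seller $v$ in an OSP auction, and let $\tau\ge0$. Suppose that, for some costs of the other sellers, the node is reached for every $c(v)\in[0,\tau+1]$. Suppose also that these costs do not all choose the same child. Then at least one of the following holds:*

*(a) $v$ loses in every profile that reaches the node and has $c(v)=\tau+1$;*

*(b) $v$ wins in every profile that reaches the node and has $c(v)=\tau$.*

Fix a deterministic OSP auction for $f$. The adversary walks down its tree in phases $j=1,\dots,k$, choosing a scenario as it goes. A seller is *open* until its cost has been fixed. Initially, all sellers outside $P_1$ are fixed at cost $\tau_0$. The adversary maintains this invariant:

> In phase $j$, all open sellers belong to $P_j$. The current node is reached by every profile that agrees with the fixed costs and gives the open sellers costs in $[0,\tau_j+1]$.

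**Answering.** At a node of seller $v$ in phase $j$, there are three cases.

- If $v$ is fixed, follow the child chosen by its cost.
- If $v$ is open and all costs in $[0,\tau_j+1]$ choose the same child, follow that child.
- Otherwise apply Lemma 5.3 with $\tau=\tau_j$. If (a) holds, *mark* $v$ and fix its cost at $\tau_j+1$. If not, call $v$ *committed* and fix its cost at $\tau_j$. Then follow the child chosen by that cost.

**Ending a phase.** Phase $j$ ends as soon as $Z-1$ of the pools $P_{j,b}$ each contain at least $s_j$ sellers marked in this phase. Let $z_j$ index the remaining pool, which contains fewer than $s_j$ such sellers.

For $b\ne z_j$, let $X_{j,b}$ consist of the first $s_j$ sellers of $P_{j,b}$ marked in this phase. Let $X_{j,z_j}$ be any $s_j$ members of $P_{j,z_j}$; this set serves only to define the scenario. These choices determine $P_{j+1}$. The new pools exist by Lemma 5.1, since the choices extend to a full scenario. Fix every open seller outside $P_{j+1}$ at cost $\tau_j$.

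**Finishing.** The walk stops when phase $k$ ends, when a leaf is reached, or when $M$ sellers are committed. If phases remain, the adversary completes them without moving in the tree. It repeatedly marks an open seller, at cost $\tau_j+1$, in a pool that still has fewer than $s_j$ marks from the current phase $j$. If the walk stopped at a leaf with fewer than $M$ winners, it marks only non-winners.

For a seller $v$, let $\ell(v)$ be the largest $j\in\{0,\dots,k\}$ with $v\in P_j$.

**Lemma 5.4.** *The adversary completes all $k$ phases. The resulting profile satisfies $c(v)\ge\tau_{\ell(v)}$ for every seller $v$. On this profile, either the auction's welfare is at most 0, or no marked seller wins.*

### 5.4 The Tight Guarantee

**Theorem 5.1.** *For all $\beta>0$ and $\varepsilon>0$, there is a coverage valuation with $f(N)\le1$ and $\Delta\le\varepsilon$ that has the following property. For every deterministic, individually rational OSP auction that pays only its winners, there are a cost profile and a set $O$ such that*

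$$f(O)\ge1-\varepsilon,\qquad c(O)\le\frac1{(1+\beta)^2}+\varepsilon,\qquad f(S)-c(S)\le\frac{\beta^2}{(1+\beta)^2}+\varepsilon.$$

*The auction need not respect any budget.*

*Proof.* Run the adversary. Call a block *ordinary* if its index is not among $z_1,\dots,z_k$. At least $Z-k$ blocks are ordinary. Let $O$ be the union of the sets $X_{j,b}$ over all $j$ and all ordinary $b$. Each member of such a set is marked and costs $\tau_j+1$. Hence (8) gives

$$f(O)\ge(1-o(1))ZM,\qquad c(O)\le\Big(\frac1{(1+\beta)^2}+o(1)\Big)ZM.$$

To bound the auction's welfare, we may assume that it is positive. Then $c(S)<ZM$, and no marked seller wins by Lemma 5.4. For ordinary $b$, define

$$W_{j,b}=\{v\in S\cap P_{j,b}:\ell(v)=j\}.$$

For all other $b$, put $W_{j,b}=\emptyset$. Each $W_{j,b}$ is disjoint from $X_{j,b}$ and has size at most $ZM/\tau_j\le t_j$. These sets therefore complete the adversary's choices to a scenario.

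Consider a winner $v$ with $\ell(v)=j\ge1$.

- Its sets of levels $i<j$ lie in the blocks $\Omega_{z_i}$, which are not ordinary.
- Its set of level $j$ lies in an ordinary block $\Omega_b$ only if $v\in W_{j,b}$.
- Its sets of levels $i>j$ contain at most $\sum_{i>j}d_i$ points, and its cost exceeds this number by at least $\rho_jd_j$.

A winner with $\ell(v)=0$ owns at most $\tau_0\le c(v)$ points in total. The blocks that are not ordinary contain at most $kM$ points. Consequently,

$$f(S)-c(S)\le kM+\sum_{b\text{ ordinary}}\bigg[\Big|\bigcup_jC_j(W_{j,b})\Big|-\sum_j\rho_jd_j|W_{j,b}|\bigg]\le\Big(\frac{\beta^2}{(1+\beta)^2}+o(1)\Big)ZM,$$

where the last step uses (9).

Now change units by dividing values, costs and payments by $ZM$. Choose $k$ so large that every $o(1)$ term is at most $\varepsilon$. Then choose $M$ so large that also $\Delta\le\tau_0/(ZM)\le\varepsilon$. □

**Theorem 5.2.** *Let $\alpha,\beta>0$, and consider monotone submodular valuations with a slack budget. A deterministic, individually rational OSP auction that pays only its winners can have an $(\alpha,\beta)$-guarantee if and only if $\alpha\le\beta/(1+\beta)$. The impossibility holds even for coverage valuations in large markets. In particular, the optimal ratio is 2, and a one-round auction attains it.*

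*Proof.* Theorem 4.1 gives one direction. For the other, suppose that a guarantee with $\alpha>\beta/(1+\beta)$ holds up to an additive loss $C\Delta$. By decreasing $\alpha$ if necessary, assume $\alpha\le\beta$.

Take $B=1$ and apply Theorem 5.1, with $\varepsilon$ small enough that $c(O)\le1$. By the optimality of $S^*$ and the bound $f(S^*)\le1$,

$$\alpha f(S^*)-\beta c(S^*)=\beta\,[f(S^*)-c(S^*)]-(\beta-\alpha)f(S^*)\ge\alpha-\frac{\beta}{(1+\beta)^2}-2\beta\varepsilon.$$

Comparing this with the auction's welfare gives

$$\alpha\le\frac{\beta^2+\beta}{(1+\beta)^2}+(1+2\beta+C)\varepsilon=\frac{\beta}{1+\beta}+(1+2\beta+C)\varepsilon.$$

This is false for small $\varepsilon$. □

## 6 The Lower Bound for One-Round Auctions with a Binding Budget

A binding budget creates a second difficulty. An accepted price cannot be revised in one round, so early sellers may turn out to be too expensive to hire even though their costs are zero. The following lemma quantifies this loss.

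**Lemma 6.1.** *Let $1<\mu<\mu^*$ and $D\ge1$. There is an integer $I$ such that no positive numbers $q_1,\dots,q_I$ satisfy*

$$i+1/q_i\le\mu L_i+D\quad\text{for all }i\in[I],\tag{10}$$

*where $L_i$ is the largest $L\in\{0,\dots,i\}$ with $q_{i-L+1}+\dots+q_i\le1$.*

**Theorem 6.1.** *For monotone submodular valuations and arbitrary budgets, the optimal large-market ratio of deterministic budget-feasible one-round auctions is $\mu^*$. The lower bound holds already for $f(S)=|S|$ and $B=1$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, take $f(S)=|S|$ and $B=1$, so that $\Delta=1$. Suppose an auction has ratio $\mu<\mu^*$ with additive loss $C\ge0$. We may assume $\mu>1$.

Every set $T$ with $c(T)\le1$ satisfies $f(S^*)\ge|T|-1$. Since also $c(S^*)\le1$, the guarantee implies

$$|T|\le\mu|S|+C',\qquad\text{where }C'=1+\mu(1+C).\tag{11}$$

We may assume that every seller receives an offer, by appending offers whose answers are ignored.

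The adversary keeps a level $m$, initially 0. A seller offered at least $1/(m+1)$ is given cost 0 and accepts. Any other seller is given cost $1/(m+1)$ and rejects. After $m+1$ rejections at level $m$, the level increases by one.

Consider a moment with $i$ acceptances and level $m$. The accepting sellers, together with the $m$ sellers who rejected at level $m-1$ (none if $m=0$), form a set of size $i+m$ and cost at most 1. The history is also consistent with a profile in which all remaining sellers reject. By (11),

$$i+m\le\mu L+C',\tag{12}$$

where $L$ is the largest number of offers accepted so far whose prices sum to at most 1.

Since $L\le i$, we have $m\le\mu i+C'$. At most $i+(m+1)^2$ offers have been made so far. Thus the total number of acceptances exceeds any prescribed bound once $n$ is large enough.

Let $m_i$ be the level at the $i$th acceptance, and put $q_i=1/(m_i+1)$. The $q_i$ are non-increasing, and $q_i$ is at most the $i$th accepted price. Hence $L\le L_i$ at that moment. So (12) gives (10) with $D=C'+1$, contradicting Lemma 6.1 for large $n$. □

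On this valuation, extra rounds do help. Offer the prices $1,1/2,1/3,\dots$ to the active sellers, one seller at a time, and stop as soon as only $t-1$ sellers remain at the stage with price $1/t$. These sellers are affordable, and at most $t-1$ of the others fit in the budget. This gives ratio 2 with additive loss 1.

## 7 Conclusion and Future Work

We determined the power of deterministic one-round pricing for monotone submodular welfare in two regimes. With a slack budget, it matches the best worst-case guarantee of any deterministic, individually rational OSP auction that pays only its winners. With an arbitrary budget, its optimal large-market ratio is $\mu^*\approx3.146$.

The lower bounds do not cover randomized auctions or payments to losers. The instances of Section 5 have tower-type size in $1/\varepsilon$, so they leave open how quickly the benefit of extra rounds vanishes with $n$. We have also not determined the optimal ratios for non-monotone valuations, for binding budgets without the large-market allowance, or for many rounds under a binding budget.

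## A Auxiliary Lemmas

We use two standard estimates. A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. For real $t$ with $1\le t\le m$, an $m$-element set has at most $(em/t)^t$ subsets of size at most $t$.

**Lemma A.1.** *Let $Y\subseteq Q$ be fixed finite sets, and draw $t\ge1$ independent uniform points from $Q$. Let $R$ be the number of points of $Y$ that are not drawn. Then $\big|\mathbb E R-|Y|e^{-t/|Q|}\big|\le1$, and $\Pr[|R-\mathbb ER|\ge x]\le2e^{-2x^2/t}$ for all $x>0$.*

*Proof.* Put $m=|Q|$. We have $\mathbb ER=|Y|(1-1/m)^t$ and

$$0\le e^{-t/m}-(1-1/m)^t\le\frac{t\,e^{-(t-1)/m}}{2m^2}\le\frac1m.$$

Changing one draw changes $R$ by at most 1, so the tail bound is the bounded-differences inequality [18]. □

## B Missing Proofs

### B.1 Proof of Lemma 4.1

Budget feasibility, the number of offers and the number of queries are immediate. Let $A_v$ be the list when $v$ is processed, and put $g_v=f(v\mid A_v)\le\Delta$. The integrand defining the price is non-increasing, so

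$$\frac{g_v}{\lambda+\kappa(f(A)+\Delta)/B}\le p(v)\le\frac{g_v}{\lambda}.$$

By submodularity, $f(T)\ge\sum_{v\in T}g_v\ge\lambda p(T)$ for every $T\subseteq A$. This gives NAS and the bound on $p(A)$.

Every $v\in S^*\setminus A$ has $c(v)>p(v)$. By monotonicity and submodularity,

$$f(S^*)\le f(A)+\sum_{v\in S^*\setminus A}g_v\le f(A)+\Big(\lambda+\frac{\kappa(f(A)+\Delta)}{B}\Big)c(S^*).$$

Since $c(S^*)\le B$, inequality (3) follows. □

### B.2 Proof of Theorem 4.2

Write $\mu=\mu^*$ and $V=f(A)$. Since $1+\kappa=\mu-1$, inequality (3) gives

$$f(S^*)/\mu-c(S^*)\le(1-1/\mu)V+\Delta.$$

It suffices to show that $f(S)-p(S)\ge(1-1/\mu)V-\Delta$. If $S=A$, this follows from $p(A)\le V/\mu$.

Otherwise, let $v$ be the seller immediately before $S$ in the list, and let $T$ be the prefix before $v$. The integrals defining the prices telescope, so

$$B<p(S\cup\{v\})=\frac B\kappa\ln\frac{\mu+\kappa V/B}{\mu+\kappa f(T)/B}.$$

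Using $e^\kappa=\mu$, we get $f(T)<V/\mu-(\mu-1)B/\kappa<V/\mu-B$. Submodularity gives $f(S)\ge V-f(T)-\Delta$. Subtracting $p(S)\le B$ completes the proof. □

### B.3 Proof of Lemma 5.1

Fix a scenario and a level $j$. Condition on all random choices of lower levels, and assume that the earlier pools exist. This determines $H_j$, which has $K_{j-1}M$ members, and all the sets $Q_{j,b}$ and $Y_{j,b}$.

Each seller in $H_j$ has $C_j(v)\subseteq Q_{j,b}$ independently with probability $r_j^{d_j}/Z$. The expected number of such sellers is at least $2K_jM$. Hence Step 1 fails in block $b$ with probability at most $e^{-K_jM/4}\le e^{-\sigma M}$.

Now condition also on which sellers satisfy $C_j(v)\subseteq Q_{j,b}$, and assume that there are enough of them. This determines $X_{j,b}$ and $W_{j,b}$. Their level-$j$ points are conditionally independent and uniform in $Q_{j,b}$.

Each of the two groups contributes at most $t_jd_j=ZM/\rho_j$ draws. By Lemma A.1, the number of points that a group misses in a given subset of $Q_{j,b}$ is within $\delta M/2$ of its mean, except with probability

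$$2\exp\Big(-\frac{\delta^2\rho_jM}{2Z}\Big)\le2e^{-\sigma M}.$$

Apply this first to $W_{j,b}$ and the subset $Y_{j,b}$. For large $M$ this gives (6), which is trivial if $W_{j,b}$ is empty.

Next condition on the points of $W_{j,b}$, which fixes $Y'_{j,b}$. Apply the bound to $X_{j,b}$ and each of the subsets $Q_{j,b}$ and $Y'_{j,b}$. The number of draws is $s_jd_j$, which is within $d_j$ of $h_j|Q_{j,b}|$. So each mean is within $d_j+1$ of $e^{-h_j}=r_{j+1}/r_j$ times the size of the subset. For large $M$ we have $d_j+1\le\delta M/2$, and (5) and (7) follow.

A fixed scenario is therefore irregular with probability at most $7kZe^{-\sigma M}$.

By (4), each set of positions can be chosen in at most

$$(eK_jM/t_j)^{t_j}\le e^{\sigma M/(4kZ)}$$

ways. A scenario has $2kZ$ such sets, so there are at most $Z^ke^{\sigma M/2}$ scenarios. The probability that any of them is irregular is at most $7kZ^{k+1}e^{-\sigma M/2}$, which is less than 1 for large $M$. □

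### B.4 Proof of Lemma 5.2

We omit the index $b$. The *layers* $Q_j\setminus Q_{j+1}$, for $j\in[k]$, are disjoint and have $wM$ points each. By (5), $Q_{j+1}$ differs from $Q_j\setminus C_j(X_j)$ in at most $\delta M$ points.

**Value and cost of the sellers $X$.** The set $C_j(X_j)$ contains all but at most $\delta M$ points of layer $j$. The union of these sets therefore has at least $k(w-\delta)M=(1-o(1))M$ points.

By (4), $\tau_j+1\le(1+1/Z)\rho_jd_j$. Hence $\sum_js_j(\tau_j+1)\le(1+1/Z)M\sum_jh_jr_j\rho_j$. Exchanging the order of summation gives

$$\sum_{j=1}^kh_jr_j\rho_j=w\sum_{i=1}^kr_i^\beta\ln\frac1{r_{i+1}}=\int_0^1r^\beta\ln\frac1r\,dr+o(1)=\frac1{(1+\beta)^2}+o(1).$$

Here, replacing $r_{i+1}$ by $r_i$ in the logarithm produces a Riemann sum and changes the total by at most $w\sum_ih_i=w\ln(k+1)=o(1)$. This proves (8).

**Points missed by the sellers $W$.** Put $\Lambda_0=0$ and $\Lambda_j=a_1+\dots+a_j$. We claim that

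$$|Y_j|\ge\big(r_je^{-\Lambda_{j-1}}-3(j-1)\delta\big)M.$$

This holds for $j=1$. If it holds for $j$, then (6) gives $|Y'_j|\ge(r_je^{-\Lambda_j}-(3j-2)\delta)M$. By (5) and (7), the size of $Y_{j+1}=Y'_j\cap Q_{j+1}$ is within $2\delta M$ of $(r_{j+1}/r_j)|Y'_j|$. This proves the claim for $j+1$. It also gives

$$|Y'_j\setminus Q_{j+1}|\ge\frac{w}{r_j}|Y'_j|-2\delta M\ge\big(we^{-\Lambda_j}-3j\delta\big)M.$$

The points of $Y'_j\setminus Q_{j+1}$ lie in layer $j$. They avoid $C_i(W_i)$ for $i\le j$ by definition. They avoid it for $i>j$ because $C_i(W_i)\subseteq Q_i\subseteq Q_{j+1}$. Using $(k+1)w=1$, we obtain

$$\frac1M\Big|\bigcup_jC_j(W_j)\Big|\le w+3k^2\delta+w\sum_{j=1}^k\big(1-e^{-\Lambda_j}\big).$$

**Net value of the sellers $W$.** By the definitions of $a_j$ and $\rho_j$,

$$\frac1M\sum_j\rho_jd_j|W_j|=\sum_j\rho_jr_ja_j=w\sum_{j=1}^kr_j^\beta\Lambda_j.$$

For $u>0$, the function $\Lambda\mapsto1-e^{-\Lambda}-u\Lambda$ has maximum $1-u+u\ln u$. Apply this with $u=r_j^\beta$ in each term. The left side of (9), divided by $M$, is then at most

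$$w+3k^2\delta+w\sum_{j=1}^k\big(1-r_j^\beta+\beta r_j^\beta\ln r_j\big)=\int_0^1\big(1-r^\beta+\beta r^\beta\ln r\big)\,dr+o(1).$$

The integral equals $1-\frac1{1+\beta}-\frac{\beta}{(1+\beta)^2}=\frac{\beta^2}{(1+\beta)^2}$, which proves (9). □

### B.5 Proof of Lemma 5.3

Suppose (a) fails. Then some profile $c^+$ reaches the node, has $c^+(v)=\tau+1$, and makes $v$ win with a payment $p\ge\tau+1$. Let $c$ be any profile that reaches the node and has $c(v)=\tau$.

If the costs $\tau$ and $\tau+1$ choose different children, then (2) gives $u_v(\tau;c)\ge p-\tau>0$.

Otherwise, some cost $x<\tau+1$ chooses a child different from their common child. Take a profile $c'$ that reaches the node and has $c'(v)=x$. Applying (2) to $c'$ and $c^+$ gives $u_v(x;c')\ge p-x>0$. Losers have utility 0, so $v$ wins under $c'$ and is paid at least $p$. Applying (2) to $c$ and $c'$ again gives $u_v(\tau;c)\ge p-\tau>0$.

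In both cases $v$ wins under $c$, so (b) holds. □

### B.6 Proof of Lemma 5.4

Every step preserves the invariant, because costs fixed in phase $j$ lie in $[0,\tau_j+1]$ and the thresholds decrease. The walk is finite: costs are fixed at most $n$ times, and after the last such time the walk follows the path of a single profile.

We next check that the finishing step always finds a seller to mark. Consider a pool $P_{j,b}$ with fewer than $s_j$ marks from phase $j$. It has at least $3M$ members, and none of them was fixed initially or at the end of an earlier phase.

- Since $P_{j,b}\subseteq P_{i,z_i}$ for $1\le i<j$, fewer than $s_i$ of its members were marked in phase $i$. So at most $M/2$ of its members are marked in total.
- At most $M$ sellers are committed.
- Fewer than $M$ winners have to be avoided.

An eligible open seller therefore remains, and all phases are completed.

A seller fixed initially has $\ell(v)=0$ and cost $\tau_0$. A seller fixed during phase $j$, or at its end, belongs to $P_j$. For such a seller, $\ell(v)\ge j$ and $c(v)\ge\tau_j\ge\tau_{\ell(v)}$.

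By the invariant, the final profile follows the whole walk. Suppose that its welfare is positive. Every seller costs at least $\tau_k\ge Z$, and $f(N)\le ZM$, so there are fewer than $M$ winners. Committed sellers win by Lemma 5.3(b). Hence the walk stopped either at the end of phase $k$ or at a leaf with fewer than $M$ winners.

Sellers marked during the walk lose by Lemma 5.3(a). Sellers marked afterwards were chosen among the non-winners of that leaf. Thus no marked seller wins. □

### B.7 Proof of Lemma 6.1

Let $g(y)=\mu-1-\mu y$. Since $1<\mu<\mu^*$, we have $\mu e^{2-\mu}>1$. The inequality $e^{x-1}\ge x$ gives

$$e^{-g(y)}=e^{2-\mu}e^{\mu y-1}\ge\mu e^{2-\mu}y.$$

Hence $e^{-g(y)}>y$ on $[0,1]$. By compactness, there is a $\theta>0$ such that

$$e^{-g(y)-\theta}\ge y+2\theta\quad\text{for all }y\in[0,1].\tag{13}$$

Define $I_0=\lceil D/\theta\rceil$ and $I_{t+1}=\lceil e^{\mu+\theta}I_t\rceil$. Put $T=\lfloor1/\theta\rfloor+1$ and $I=I_T$.

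Suppose that (10) holds, and let $y_i=1-L_i/i\in[0,1]$. For $I_0\le i\le I$, inequality (10) implies

$$1/q_i\le i\,(g(y_i)+\theta).\tag{14}$$

We show by induction on $t\le T$ that $y_i\ge t\theta$ whenever $I_t\le i\le I$. The case $t=0$ is immediate.

Assume the claim for some $t<T$, so that $t\theta\le1$. Put $G=g(t\theta)+\theta$. Since $g$ is decreasing, (14) gives $1/q_j\le jG$ for $I_t\le j\le I$. In particular, $0<G\le\mu+\theta$.

Take $i$ with $I_{t+1}\le i\le I$, and put $j_0=\max\{i-L_i+1,\,I_t\}$. Then

$$1\ge\sum_{j=j_0}^iq_j\ge\frac1G\sum_{j=j_0}^i\frac1j\ge\frac1G\ln\frac{i+1}{j_0}.$$

So $j_0\ge(i+1)e^{-G}>I_t$, which forces $j_0=i-L_i+1$. Using (13) and $1/i\le\theta$, we conclude that

$$y_i=\frac{j_0-1}{i}\ge e^{-G}-\frac1i\ge(t+1)\theta.$$

This completes the induction. At $t=T$ it gives $y_I\ge T\theta>1$, a contradiction. □
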